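\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,graphicx,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\irls}{\textsf{IRLS}}
\newcommand{\stir}{\textsf{STIR}}
\newcommand{\cirls}{\textsf{CIRLS}}
\newcommand{\cgd}{\textsf{CIRLS-GD}}
\newcommand{\rew}{\textsf{Reweigh}}
\newcommand{\bal}{\textsf{Balance}}

\title{Globally-convergent Reweighted Least Squares\\up to the Optimal Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a form of iteratively reweighted least squares (\irls) that recovers a linear model from corrupted responses whenever the Gram matrix of the corrupted points is strictly smaller than that of the clean points. It converges from every initialization, at a linear rate that depends only on the relative gap between the two matrices. Mukhoty, Gopakumar, Jain and Kar proved global convergence of a stagewise \irls{} for sub-Gaussian covariates, with a breakdown point of about $0.19$ in the Gaussian case. In their model, our method has the optimal breakdown point $1/2$ and needs $O(d)$ samples in dimension $d$. After a rescaling of the data it has the same breakdown point for every covariate distribution that spans $\R^d$, using $O(d\log d)$ samples if the distribution has a density. Under additional dense noise its error is worst-case optimal up to an absolute constant. The method uses Cauchy weights with a separate scale for each data point. A one-dimensional calibration of these scales charges the influence of the corrupted points to the clean ones.
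\end{abstract}

\section{Introduction}
Consider $n$ covariates $x_i\in\R^d$ with responses $y_i=\ip{w^*}{x_i}+b_i$. The corruptions $b_i$ vanish outside an unknown set $B$ and are arbitrary on it. If $B$ contains half of the data, a second model may fit as many points as $w^*$ does, and recovery is impossible. How close to this limit can one get by repeatedly reweighing the points and solving least squares problems, and how many such problems are needed?

Mukhoty, Gopakumar, Jain and Kar \cite{MGJK} gave the first global recovery guarantee for \irls{} in this problem. Their Theorem~1 assumes sub-Gaussian covariates and a set $B$ of size $\alpha n$ that is fixed before the covariates are drawn. It states that their algorithm \stir{} converges linearly if $\alpha\le c/(2.88\eta+c)$ and if the initial truncation level is at most $1/\norm{w^0-w^*}$. Here $\eta>1$ is a parameter and $c$ depends on the distribution. The bound on $\alpha$ is about $1/5.25$ for Gaussians and is below $1/3.88$ for every isotropic distribution.

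\subsection{Our Contributions}
We change the reweighing rule and obtain an algorithm, \cirls{} (calibrated \irls), and a gradient version, \cgd. Their guarantees are as follows.
\begin{enumerate}
\item Suppose $\sum_{i\in B}x_ix_i^\top\preceq(\frac12-\gamma)\sum_{i}x_ix_i^\top$. From any initialization, both methods reduce the error by a factor $\epsilon$ in $O(\gamma^{-1}\log\frac1\epsilon)$ iterations (Theorem~\ref{thm:main}). This statement is deterministic, and the constant $\frac12$ is optimal.
\item In the model of \cite{MGJK}, the condition holds for every $\alpha<\frac12$ with $O(d/(1-2\alpha)^2)$ samples. After a rescaling it also holds without any moment assumption, and for fixed designs with random $B$ (Theorem~\ref{thm:random}).
\item With dense noise of Euclidean norm $\nu$, the error falls to $O(\nu/\sqrt\gamma)$, which is optimal (Theorem~\ref{thm:dense}).
\end{enumerate}
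The price is a more expensive reweighing step. For fixed $\gamma$, an iteration of \cirls{} costs $O(\log d)$ times as much as one of \stir. An iteration of \cgd{} can be run in nearly linear time once the data have been whitened.

\begin{table}[t]
\centering
\caption{Guarantees under response corruption. Iteration counts are for a fixed corruption rate. $^\dagger$For Gaussian covariates. The guarantee of \cite{PKV} also covers adaptively chosen locations.}
\resizebox{\textwidth}{!}{\begin{tabular}{llll}
\hline
Paper & Covariates & Breakdown point & Technique\\\hline
Mukhoty et al.\ \cite{MGJK} & sub-Gaussian & $\approx0.19^\dagger$ & \irls, $O(\log\frac1\epsilon)$ iterations\\
Peng et al.\ \cite{PKV} & range space property & at most $\approx0.239^\dagger$ & \irls, $O(n\log\frac1\epsilon)$ iterations\\
Chen et al.\ \cite{CKMY} & bounded & $1/3$ & least squares and SDPs\\
Chen et al.\ \cite{CKMY} & bounded & $1/2$ & degree-4 sum of squares\\
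Diakonikolas et al.\ \cite{DPT} & spanning, $n=\tilde O(d^3)$ & $1/2$ & rescaling and linear programming\\
\textbf{This paper} & \textbf{spanning}, $n=O(d\log d)$ & $\mathbf{1/2}$ & \textbf{rescaling and \irls}, $O(\log\frac1\epsilon)$ iterations\\\hline
\end{tabular}}
\end{table}

\section{Related Work}
The closest results come from algorithms for corrupted responses and from analyses of \irls. We review both and then list the ideas that we borrow.

\medskip\noindent\textbf{Robust Learning Algorithms}: Bhatia, Jain and Kar \cite{BJK} prove linear convergence of hard thresholding under a spectral condition on subsets of the data, with a constant short of the optimal one. For Gaussian covariates and large $n/d$, $L_1$ regression tolerates a fraction of about $0.239$ of adaptively placed corruptions \cite{DMT}, and any fraction below $1/2$ on a fixed support \cite{WXT}. Diakonikolas, Park and Tzamos \cite{DPT} reach $1/2$ for all spanning distributions, by putting $\tilde O(d^3)$ samples in radial isotropic position and solving linear programs. Thus the value $1/2$ was already attainable in polynomial time. Our contribution is to attain it by reweighing, at a dimension-free rate, and under a purely spectral condition.

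The work closest to ours is that of Chen, Koehler, Moitra and Yau \cite{CKMY}. They require the weighted Gram matrix to retain a fixed share of the full one, as we do, and choose the weights of least loss under this constraint by semidefinite programming. They show that alternating this step with least squares has spurious local minima from corruption rate $1/3$ on, and use a sum-of-squares relaxation for higher rates. Our weights pass this barrier without a relaxation. For stochastic noise and small $\alpha$, their error bounds are finer than our worst-case bound.

\medskip\noindent\textbf{\irls{} Variants and Analyses}: The stagewise approach of \cite{MGJK} was extended to generalized linear models in \cite{MDK}. Peng, K\"ummerle and Vidal \cite{PKV} prove global linear convergence of $L_1$-\irls{} under a stable range space property, with contraction factor $1-\Theta(1/n)$. For non-convex weights they prove local superlinear convergence. Their condition and ours are incomparable. In particular, ours does not imply that $L_1$ regression recovers $w^*$ (Claim~\ref{cl:lower}). We know of no earlier global guarantee for \irls{} that reaches $1/2$.

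\medskip\noindent\textbf{Borrowed Ideas}: Cauchy weights with an estimated scale are classical. Mizera and M\"uller \cite{MM} showed that the global minimizer of the Cauchy loss has the best breakdown point for fixed designs. Weights involving a point-dependent quadratic form occur in sparse Bayesian learning \cite{WN}. We find that form with matrix multiplicative weights \cite{AK}, a tool used for robust mean estimation in \cite{DHL}. Averaging successive weights is the damping that links \irls{} to Physarum dynamics \cite{SV}. Our rescaling is a coarse version of the one in \cite{DPT}. It is computed by Tyler's iteration \cite{Tyler} and a device from nonlinear Perron--Frobenius theory \cite{GG}.

\section{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. Inequalities and maxima of vectors are coordinatewise. The covariate matrix $X=[x_1,\dots,x_n]\in\R^{d\times n}$ has rank $d$, and $X_B$ is $X$ with the columns outside $B$ set to zero. The whitened covariates are the columns $u_i$ of $U=(XX^\top)^{-1/2}X$, so that $UU^\top=I$. The \emph{leverage} of point $i$ is $\norm{u_i}^2$. Errors are measured in the norm $\norm v_X=\norm{X^\top v}$. For weight vectors $a,s$ we write $A=\diag(a)$ and $S=\diag(s)$.

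\section{Problem Formulation}
\noindent\textbf{Noise Model}: We observe $X$ and $y=X^\top w^*+b+e$. The corruption $b$ is supported within a set $B$ of bad points, and $G=[n]\setminus B$. The dense noise $e$ is zero except in Theorem~\ref{thm:dense}.

\medskip\noindent\textbf{Adversary Model}: The \emph{partially adaptive} adversary of \cite{MGJK} fixes $B$, with $|B|\le\alpha n$, before the covariates are drawn. It then chooses $b$ with full knowledge of everything else. For a fixed design we instead let $B$ be \emph{$\alpha$-random}: either a uniformly random set of a given size at most $\alpha n$, or a set containing each index independently with probability $\alpha$. The convergence analysis uses only the following property.

\begin{definition}[Domination]
For $\gamma\in(0,\frac12]$, the set $B$ is \emph{$\gamma$-dominated} if $X_BX_B^\top\preceq(\frac12-\gamma)XX^\top$.
\end{definition}

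We write $\beta=\frac12-\gamma$ throughout. Domination says that $U_BU_B^\top\preceq\beta I$, or equivalently that $U_GU_G^\top\succeq(\frac12+\gamma)I$.

\section{Proposed Methods}\label{sec:method}
Let $r=X^\top w-y$ be the current residuals. \stir{} compares all of them with one threshold. However, the residual of a clean point is $\ip{x_i}{w-w^*}$, and its natural size depends on $x_i$. We therefore give each point its own scale. For a matrix $P\succeq0$ of trace one and a number $\sigma\ge0$, put
\begin{equation}\label{eq:weights}
p_i=u_i^\top Pu_i,\qquad a_i=\frac{\sigma p_i}{\sigma p_i+r_i^2}\quad(\text{with }a_i=1\text{ whenever }r_i=0).
\end{equation}
Note that $\sum_ip_i=1$. We call $\sigma$ \emph{calibrated} for $P$ if
\begin{equation}\label{eq:cal}
\text{(a)}\quad\sum_ip_ia_i\ge\frac12+\frac\gamma2,\qquad\qquad\text{(b)}\quad\sigma=0\ \text{ or }\ \sum_ip_ia_i\le\frac12+\gamma .
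\end{equation}
A calibrated $\sigma$ always exists and is found by bisection (Lemma~\ref{lem:scale}). Condition (b) limits the influence of the bad points, whatever $P$ is. Condition (a) keeps enough weight in the directions that $P$ emphasizes. Algorithm~\ref{alg:rew} moves $P$ towards the directions that have received little weight so far, and averages the resulting weights. Algorithm~\ref{alg:main} alternates this step with weighted least squares, or with a gradient step in whitened coordinates.

\begin{algorithm}[t]
\caption{\rew$(r)$}\label{alg:rew}
\begin{algorithmic}[1]
\STATE $\eta\leftarrow\gamma/4$,\quad $J\leftarrow\lceil32\gamma^{-2}\ln(2d)\rceil$,\quad $H_0\leftarrow0$
\FOR{$j=1,\dots,J$}
\STATE $P_j\leftarrow\exp(-\eta H_{j-1})/\tr\exp(-\eta H_{j-1})$
\STATE $a^j\leftarrow$ the weights \eqref{eq:weights} for $P_j$ and a calibrated $\sigma$
\STATE $H_j\leftarrow H_{j-1}+UA^jU^\top$
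\ENDFOR
\STATE \textbf{return} $\frac1J\sum_ja^j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\cirls{} and \cgd}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data $X,y$, margin $\gamma$, any initial model $w^0$
\FOR{$t=0,1,2,\dots$}
\STATE $r\leftarrow X^\top w^t-y$,\quad $a\leftarrow\rew(r)$
\STATE \cirls: \ $s\leftarrow a$ if $t=0$, otherwise $s\leftarrow\frac{39}{40}s+\frac1{40}a$;\quad $w^{t+1}\leftarrow(XSX^\top)^{-1}XSy$
\STATE \cgd{} (in place of line 3): \ $w^{t+1}\leftarrow w^t-\frac12(XX^\top)^{-1}XAr$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Rescaling}: If a few points have large leverage, even a random $B$ may fail to be dominated. For such designs we first run the following procedure, \bal$(K)$, on the nonzero covariates. For positive weights $\omega$ define
\[
T(\omega)_i=\frac{4/K}{x_i^\top(X\diag(\omega)X^\top)^{-1}x_i}.
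\]
Start from $\omega^0=\mathbf 1$ and set $\omega^{j+1}=T(\omega^j)$. Stop at the first $N\ge1$ with $\omega^N\ge\mathbf 1$, and let $\omega=\max_{0\le j<N}\omega^j$. Then replace $(x_i,y_i)$ by $\sqrt{\omega_i}\,(x_i,y_i)$. This changes neither $w^*$ nor $B$, and $\omega$ depends only on $X$.

\section{Convergence Analysis}
We first state the convergence guarantee, and then the settings in which its hypothesis holds. Complete proofs are in the appendices.

\begin{theorem}\label{thm:main}
Let $y=X^\top w^*+b$, where $b$ is supported within a $\gamma$-dominated set. For every $w^0\in\R^d$ and every $t\ge1$,
\begin{align*}
\norm{w^t-w^*}_X^2&\le4\,(1-\gamma/60)^{t-1}\,\norm{w^0-w^*}_X^2&&\text{for \cirls},\\
\norm{w^t-w^*}_X^2&\le(1+\gamma/2)^{-t}\,\norm{w^0-w^*}_X^2&&\text{for \cgd}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:random}
Let $\gamma>0$, $0\le\alpha\le\frac12-2\gamma$ and $\delta\in(0,1)$. Below, $C,c>0$ are absolute constants.
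\begin{enumerate}
\item[(i)] \emph{(Sub-Gaussian covariates.)} Let the $x_i$ be i.i.d.\ with $\Sigma=\mathbb E\,xx^\top\succ0$, and let $\Sigma^{-1/2}x$ have sub-Gaussian norm at most $R$, where $R\ge1$. If the adversary is partially adaptive and $n\ge CR^4d/\gamma^2$, then $B$ is $\gamma$-dominated with probability at least $1-\exp(-c\gamma^2n/R^4)$.
\item[(ii)] \emph{(Fixed designs.)} Let the columns of $X$ contain $K$ disjoint bases of $\R^d$, and let $B$ be $\alpha$-random. After \bal$(K)$, the set $B$ is $\gamma$-dominated with probability at least $1-d\exp(-\gamma^2K/4)$.
\item[(iii)] \emph{(Arbitrary distributions.)} Let the $x_i$ be i.i.d.\ with $\Pr[\ip vx\ne0]\ge\rho>0$ for all $v\neq0$. Let the adversary be partially adaptive, $K=\lceil4\gamma^{-2}\ln(2d/\delta)\rceil$ and $n\ge2Kd/\rho$. With probability at least $1-\delta$, \bal$(K)$ terminates and $B$ is then $\gamma$-dominated.
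\end{enumerate}
On each of these events, Theorem~\ref{thm:main} holds simultaneously for all $w^*$, $b$ and $w^0$.
\end{theorem}

\noindent\textbf{Global Convergence}: The algorithms need a lower bound $\gamma$ on the margin, but no bound on $\norm{w^0-w^*}$ or on $b$. In case (i) the proof also gives $\frac n2\Sigma\preceq XX^\top\preceq2n\Sigma$, so for isotropic covariates the same rates hold in the Euclidean norm. In cases (ii) and (iii), $\norm\cdot_X$ refers to the rescaled data. Since $\omega\ge\mathbf 1$, returning to the original norm adds $O(\gamma^{-1}\log\max_i\omega_i)$ iterations. The number of rounds of \bal{} is bounded in Lemma~\ref{lem:bal}.

\medskip\noindent\textbf{Breakdown Point}: Every $\alpha<\frac12$ is covered by taking $\gamma=(1-2\alpha)/4$, and no estimator tolerates $\alpha=\frac12$. A distribution with a density has $\rho=1$, so (iii) needs $O(\gamma^{-2}d\log(2d/\delta))$ samples however heavy its tails are. The order $\gamma^{-2}\log(d/\delta)$ for the number of bases in (ii) is necessary. Both lower bounds are in Claim~\ref{cl:lower}.

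\subsection{Proof Outline -- Charging Bad Points to Good Points}
Let $z=r+b$ be the residuals that we would see without corruption. The main step (Lemma~\ref{lem:bad}) is that calibrated weights satisfy
\begin{equation}\label{eq:bad}
\norm{Ab}^2\le z^\top Az .
\end{equation}
Indeed, the Cauchy form gives $(a_ib_i)^2\le a_iz_i^2+\sigma a_ip_i$, however large $b_i$ is. Calibration then bounds the total of $\sigma a_ip_i$ over the bad points by the total of $a_iz_i^2$ over the good points. Inequality \eqref{eq:bad} replaces the bound on $\norm{Sb}$ in \cite{MGJK}. Its constant is exactly one, which is what allows the threshold $\frac12$.

\subsection{Establishing WSC/WSS}
The second ingredient is weighted strong convexity and smoothness (WSC/WSS) in the sense of \cite{MGJK}, in the form
\begin{equation}\label{eq:wsc}
\tfrac12I\preceq UAU^\top\preceq I .
\end{equation}
In \cite{MGJK} such bounds come from concentration of the covariates. Here Algorithm~\ref{alg:rew} enforces them on every input (Lemma~\ref{lem:wsc}). Averaging the weights preserves \eqref{eq:bad}, because that constraint is convex in $a$.

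Together, \eqref{eq:bad} and \eqref{eq:wsc} show that each gradient step contracts the error. For the least squares step the natural norm changes with the weights. We handle this with a potential that combines the weighted and unweighted errors.

\subsection{Corruptions and Dense Noise}
The dense noise may also be chosen adversarially, and the algorithms need not know its size.

\begin{theorem}\label{thm:dense}
Let $y=X^\top w^*+b+e$, where $b$ is supported within a $\gamma$-dominated set and $\norm e\le\nu$. Then the bounds of Theorem~\ref{thm:main} hold after adding $12\nu^2/\gamma$ to the right-hand side for \cirls, and $2\nu^2/\gamma$ for \cgd.
\end{theorem}

No estimator can guarantee squared error below $\nu^2/(2\gamma)$ (Claim~\ref{cl:lower}). For isotropic sub-Gaussian covariates and i.i.d.\ noise of sub-Gaussian norm $\sigma_e$, we have $\norm e^2=O(n\sigma_e^2)$ with probability $1-e^{-\Omega(n)}$. The Euclidean error therefore falls to $O(\sigma_e/\sqrt{1-2\alpha})$ for every $\alpha<\frac12$. Theorem~2 of \cite{MGJK} gives error $O(\sigma_e)$ for $\alpha$ up to $1/12.25$ in the Gaussian case. If \bal{} is used, $\nu$ refers to the rescaled noise.

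\section{Conclusion and Future Work}
With calibrated Cauchy weights, \irls{} converges globally at a dimension-free rate up to the optimal breakdown point. We do not know whether the factor $\log d$ in the cost of reweighing can be removed. Theorem~\ref{thm:main} also applies to adaptively chosen sets $B$ as long as they are dominated, but we claim no improvement on the threshold $0.239$ for Gaussian covariates in that model. It would also be of interest to test these weights in the bandit application of \cite{MGJK}.

\appendix

\section{Supporting Results}
\begin{lemma}\label{lem:scale}
For every $P$ and $r$ there is a calibrated $\sigma$. Given the $p_i$, one can be found in $O(n\log(1/\gamma))$ operations.
\end{lemma}
\begin{proof}
Indices with $p_i=0$ do not affect \eqref{eq:cal}, so we ignore them. Let $t_i=r_i^2/p_i$ and $\theta=\frac12+\frac{3\gamma}4$. Let $m$ be the least number with $\sum_{t_i\le m}p_i\ge\theta$. It can be found by linear-time weighted selection. If $m=0$, then $\sigma=0$ is calibrated.

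Otherwise let $\phi(\sigma)=\sum_ip_ia_i=\sum_ip_i\,\sigma/(\sigma+t_i)$ for $\sigma>0$. Since $\sum_{t_i<m}p_i<\theta$,
\[
\phi(\gamma m/4)\le\theta+\frac\gamma4=\frac12+\gamma,\qquad
\phi(4m/\gamma)\ge\frac{\theta}{1+\gamma/4}\ge\frac12+\frac\gamma2 .
\]
As a function of $\ln\sigma$, $\phi$ is nondecreasing and $\frac14$-Lipschitz. So either one of these two endpoints is calibrated, or the calibrated values of $\ln\sigma$ form an interval of length at least $2\gamma$ inside a bracket of length $2\ln(4/\gamma)$. Bisection finds such a value in $O(\log(1/\gamma))$ evaluations.
\end{proof}

\section{Convergence Analysis -- Supplementary Details}
Theorem~\ref{thm:main} is the case $\nu=0$ of Theorem~\ref{thm:dense}, so we prove the latter and assume its hypotheses throughout this appendix. For a model $w$ we write
\[
\Delta=(XX^\top)^{1/2}(w-w^*),\qquad z=U^\top\Delta-e,\qquad r=z-b,
\]
\[
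a=\rew(r),\qquad M_a=UAU^\top,\qquad g=UAr .
\]
Thus $r=X^\top w-y$ and $\norm\Delta=\norm{w-w^*}_X$. We have $0\le a_i\le1$. Inequalities \eqref{eq:bad} and \eqref{eq:wsc} hold by Lemmata~\ref{lem:bad} and~\ref{lem:wsc}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:dense}]
For \cgd, iterate Lemma~\ref{lem:gd} and use $\sum_{j\ge1}(1+\gamma/2)^{-j}=2/\gamma$.

For \cirls{} and $t\ge1$, let $M_t=USU^\top$, where $s$ is the weight vector that produced $w^t$. It is a convex combination of outputs of \rew, so $\frac12I\preceq M_t\preceq I$. Define
\[
V_t=\Delta_t^\top M_t\Delta_t,\qquad\Psi_t=7V_t+\norm{\Delta_t}^2,\qquad\text{so that}\qquad\tfrac92\norm{\Delta_t}^2\le\Psi_t\le9V_t .
\]
In the first step $M_1=M_a$ and $\Delta_1=M_a^{-1}UA(b+e)$, where $a$ and $z$ are computed at $w^0$. Domination and \eqref{eq:bad} give $\norm{UAb}\le\sqrt\beta\norm{Ab}\le\sqrt\beta\norm z$. Also $\norm{M_a^{-1/2}UA^{1/2}}=1$. Hence
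\[
\sqrt{V_1}=\norm{M_a^{-1/2}UA(b+e)}\le\sqrt{2\beta}\,\norm z+\nu\le\norm{\Delta_0}+2\nu,
\]
and $\Psi_1\le18\norm{\Delta_0}^2+72\nu^2$. Iterating Lemma~\ref{lem:ls} gives $\Psi_t\le(1-\gamma/60)^{t-1}\Psi_1+\frac{33}2\nu^2/\gamma$. Therefore
\[
\norm{\Delta_t}^2\le4(1-\gamma/60)^{t-1}\norm{\Delta_0}^2+16\nu^2+\frac{11\nu^2}{3\gamma}.
\]
As $\gamma\le\frac12$, the last two terms sum to at most $12\nu^2/\gamma$.
\end{proof}

Both one-step bounds rest on the following inequality.

\begin{lemma}\label{lem:key}
For every model $w$ and every $v\in\R^d$,
\[
2\ip gv\ \ge\ v^\top(M_a-\beta I)v-(\norm{v-\Delta}+\nu)^2 .
\]
Moreover, $M_a-\beta I\succeq\gamma I$.
\end{lemma}
\begin{proof}
The vector $Ab$ is supported in $B$. By \eqref{eq:bad} and domination,
\[
2\ip{Ab}{U^\top v}\le\norm{Ab}^2+\norm{U_B^\top v}^2\le z^\top Az+\beta\norm v^2 .
\]
Since $r=z-b$, it follows that
\[
2\ip gv\ge2z^\top AU^\top v-z^\top Az-\beta\norm v^2=v^\top(M_a-\beta I)v-\norm{A^{1/2}(U^\top v-z)}^2 .
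\]
Finally, $U^\top v-z=U^\top(v-\Delta)+e$ and $A\preceq I$. The second assertion follows from \eqref{eq:wsc}.
\end{proof}

\begin{lemma}\label{lem:gd}
The iterates of \cgd{} satisfy $(1+\gamma/2)\norm{\Delta_{t+1}}^2\le\norm{\Delta_t}^2+\nu^2$.
\end{lemma}
\begin{proof}
We have $\Delta_{t+1}=\Delta_t-g/2$. Lemma~\ref{lem:key} with $v=\Delta_{t+1}$ gives $2\ip g{\Delta_{t+1}}\ge\gamma\norm{\Delta_{t+1}}^2-\frac12\norm g^2-2\nu^2$. Substitute this into $\norm{\Delta_t}^2=\norm{\Delta_{t+1}}^2+\ip g{\Delta_{t+1}}+\frac14\norm g^2$.
\end{proof}

\begin{lemma}\label{lem:ls}
For $t\ge1$, the iterates of \cirls{} satisfy $\Psi_{t+1}\le(1-\gamma/60)\Psi_t+\frac{11}{40}\nu^2$.
\end{lemma}
\begin{proof}
We drop the index $t$, write $+$ for $t+1$, and put $\tau=1/40$. Then $M_+=(1-\tau)M+\tau M_a$. The normal equations for $w^t$ say that $USr=0$ for the old weights. For the new weights this gives $US_+r=\tau g$, and so
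\[
\Delta_+=\Delta-\tau M_+^{-1}g .
\]
Define
\[
E=\Delta^\top(M-\beta I)\Delta\ge0,\qquad E_a=\Delta^\top(M_a-\beta I)\Delta\ge0,\qquad q=2\ip g\Delta+2\nu^2 .
\]
Lemma~\ref{lem:key} with $v=\Delta$ gives $2\ip g\Delta\ge E_a-\nu^2$. With $v=\Delta-g/2$ it gives $2\ip g\Delta-\norm g^2\ge-\frac12\norm g^2-2\nu^2$. In particular,
\begin{equation}\label{eq:q}
E_a\le q,\qquad\norm g^2\le2q .
\end{equation}

\emph{The weighted error.} We have $\Delta^\top M_+\Delta=V-\tau E+\tau E_a$ and $M_+^{-1}\preceq2I$. Thus
\begin{equation}\label{eq:V}
V_+=\Delta^\top M_+\Delta-2\tau\ip g\Delta+\tau^2g^\top M_+^{-1}g\ \le\ V-\tau E+\tau\nu^2+4\tau^2q .
\end{equation}

\emph{The unweighted error.} Let $\xi=(2I-M_+^{-1})\Delta$. For $m\ge\frac12$ we have $0\le2m-1\le m^2$, and hence $(2-1/m)^2\le2m-1$. Applying this to the eigenvalues of $M_+$ gives
\[
\norm\xi^2\le\Delta^\top(2M_+-I)\Delta\le2\big((1-\tau)E+\tau E_a\big)\le2E+2\tau q .
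\]
So $2\ip\xi g\le2\norm\xi^2+\frac12\norm g^2\le4E+4\tau q+q$. Using \eqref{eq:q} once more,
\begin{align}
\norm{\Delta_+}^2&=\norm\Delta^2-4\tau\ip g\Delta+2\tau\ip\xi g+\tau^2\norm{M_+^{-1}g}^2\notag\\
&\le\norm\Delta^2-2\tau q+4\tau\nu^2+\tau(4E+4\tau q+q)+8\tau^2q\notag\\
&=\norm\Delta^2+4\tau E+4\tau\nu^2+(12\tau^2-\tau)q .\label{eq:D}
\end{align}

\emph{The potential.} Add seven times \eqref{eq:V} to \eqref{eq:D}. The coefficient of $q$ is $40\tau^2-\tau=0$, so $\Psi_+\le\Psi-3\tau E+11\tau\nu^2$. Since $\norm\Delta^2\le2V$, we have $E=V-\beta\norm\Delta^2\ge2\gamma V\ge2\gamma\Psi/9$. Hence $3\tau E\ge\gamma\Psi/60$.
\end{proof}

\subsection{Bounding the Weights on Bad Points}
\begin{lemma}\label{lem:bad}
Let $P\succeq0$ have trace one, and let $a$ be given by \eqref{eq:weights} with $\sigma$ satisfying (\ref{eq:cal}b). Then $\norm{Ab}^2\le z^\top Az$. The same holds for every convex combination of such weights, and in particular for the output of \rew.
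\end{lemma}
\begin{proof}
For every $i$, including those with $r_i=0$ or $\sigma p_i=0$, we have
\begin{equation}\label{eq:id}
a_ir_i^2=(1-a_i)\sigma p_i .
\end{equation}
By $b_i=z_i-r_i$, identity \eqref{eq:id} and the Cauchy--Schwarz inequality,
\[
(a_ib_i)^2\le\Big(\sqrt{a_i}\cdot\sqrt{a_i}\,|z_i|+\sqrt{1-a_i}\cdot\sqrt{\sigma a_ip_i}\Big)^2\le a_iz_i^2+\sigma a_ip_i .
\]
Domination gives $\sum_{i\in G}p_i=\tr(PU_GU_G^\top)\ge\frac12+\gamma$. So (\ref{eq:cal}b) implies $\sigma\sum_{i=1}^na_ip_i\le\sigma\sum_{i\in G}p_i$. Rearranging, and using \eqref{eq:id} and $r_i=z_i$ on $G$,
\[
\sum_{i\in B}\sigma a_ip_i\le\sum_{i\in G}(1-a_i)\sigma p_i=\sum_{i\in G}a_iz_i^2 .
\]
Hence $\sum_{i\in B}(a_ib_i)^2\le\sum_{i\in B}a_iz_i^2+\sum_{i\in G}a_iz_i^2=z^\top Az$. The last assertion holds because $\norm{Ab}^2-z^\top Az$ is convex in $a$.
\end{proof}

\section{Establishing WSC/WSS -- Supplementary Details}
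\begin{lemma}\label{lem:wsc}
For every $r\in\R^n$, the output of \rew$(r)$ satisfies \eqref{eq:wsc}.
\end{lemma}
\begin{proof}
The upper bound holds because $a_i\le1$. For the lower bound we follow the usual potential argument \cite{AK}. Let $F_j=UA^jU^\top$ and $\theta_0=\frac12+\frac\gamma4$. Condition (\ref{eq:cal}a) implies, with $\gamma/4$ to spare, that
\begin{equation}\label{eq:gain}
\tr(P_jF_j)\ge\theta_0 .
\end{equation}
As $0\preceq F_j\preceq I$, convexity gives $e^{-\eta F_j}\preceq I-(1-e^{-\eta})F_j$. By the Golden--Thompson inequality,
\[
\tr e^{-\eta H_j}\le\tr\big(e^{-\eta H_{j-1}}e^{-\eta F_j}\big)\le\big(1-(1-e^{-\eta})\theta_0\big)\tr e^{-\eta H_{j-1}} .
\]
Thus $e^{-\eta\lambda_{\min}(H_J)}\le d\exp(-J(1-e^{-\eta})\theta_0)$. Since $1-e^{-\eta}\ge\eta(1-\eta/2)$,
\[
\lambda_{\min}(UAU^\top)=\frac{\lambda_{\min}(H_J)}J\ge\Big(1-\frac\eta2\Big)\theta_0-\frac{\ln d}{\eta J}\ge\theta_0-\frac\gamma8-\frac\gamma8=\frac12 .\qedhere
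\]
\end{proof}

\subsection{The Cost of Reweighing}
If an eigendecomposition is counted as $O(d^3)$ operations, each of the $J$ passes of Algorithm~\ref{alg:rew} takes $O(nd^2+n\log(1/\gamma))$ operations. Sketching, as in \cite{AK}, avoids the matrix exponential and makes the cost nearly linear.

\begin{lemma}
Given $U$ and $r$, a randomized version of \rew{} uses $O\big(\gamma^{-5}nd\log^2(2d)\log\frac{n}{\gamma\delta}\big)$ operations, and its output satisfies \eqref{eq:bad} and \eqref{eq:wsc} with probability at least $1-\delta$. With this version, Theorems~\ref{thm:main} and~\ref{thm:dense} hold for the first $t$ iterations with probability at least $1-t\delta$.
\end{lemma}
\begin{proof}
In pass $j$ let $Y=\eta(JI-H_{j-1})$, so that $0\preceq Y\preceq\eta JI$ and $P_j=e^Y/\tr e^Y$. Put $\kappa=\gamma/16$, $L=\lceil\eta J+\log_2(1/\kappa)\rceil$ and $Q=\sum_{l=0}^L(Y/2)^l/l!$. For $0\le x\le\eta J/2$ we have $e^{-x}\sum_{l>L}x^l/l!\le e^x2^{-L}\le\kappa$. Hence $(1-\kappa)^2e^Y\preceq Q^2\preceq e^Y$.

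Draw a fresh $d\times k$ matrix $Z$ with independent $N(0,1/k)$ entries, where $k=\Theta(\kappa^{-2}\log(nJ/\delta))$. By the chi-squared tail bound, with probability at least $1-\delta/J$, every $\norm{Z^\top Qu_i}^2$ is within a factor $1\pm\kappa$ of $\norm{Qu_i}^2$. In line~4 of Algorithm~\ref{alg:rew}, replace $P_j$ by $\hat P=QZZ^\top Q/\tr(QZZ^\top Q)$. Lemma~\ref{lem:bad} applies to $\hat P$, which gives \eqref{eq:bad}. Moreover,
\[
u_i^\top P_ju_i\ge\frac{(1-\kappa)^3}{1+\kappa}\,u_i^\top\hat Pu_i\ge\Big(1-\frac\gamma4\Big)u_i^\top\hat Pu_i .
\]
So (\ref{eq:cal}a) for $\hat P$ implies \eqref{eq:gain}, which is all that the proof of Lemma~\ref{lem:wsc} needs.

The matrix $H_{j-1}=U\diag(\sum_{l<j}a^l)U^\top$ can be applied to a vector in $O(nd)$ operations. Computing $QZ$ and all the numbers $u_i^\top\hat Pu_i$ therefore takes $O(kLnd)$ operations per pass, and $O(JkLnd)$ in total.
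\end{proof}

\section{Establishing Domination -- Supplementary Details}
\begin{proof}[Proof of Theorem~\ref{thm:random}]
(i) Domination is invariant under invertible linear maps of the covariates, so assume $\Sigma=I$. Fix $D\subseteq[n]$. For a unit vector $v$, the variables $\ip v{x_i}^2-1$ are independent and centered, with sub-exponential norm $O(R^2)$. Bernstein's inequality and a $\frac14$-net of the sphere \cite[Theorem~2.8.1 and Section~4.4]{V} give
\[
\Pr\Big[\norm{X_DX_D^\top-|D|\,I}>\gamma n/2\Big]\le2\cdot9^d\exp(-c'\gamma^2n/R^4)
\]
for an absolute constant $c'>0$. Apply this to $D=B$ and $D=[n]$. With the stated probability,
\[
X_BX_B^\top\preceq\Big(\frac12-\frac{3\gamma}2\Big)nI\preceq\Big(\frac12-\gamma\Big)\Big(1-\frac\gamma2\Big)nI\preceq\Big(\frac12-\gamma\Big)XX^\top .
\]

(ii) We use the matrix Chernoff bound (\cite[Theorem~1.1]{T12}, and \cite[Theorem~2.2]{T11} for sampling without replacement) in the following form. Let $Y_i\succeq0$ be fixed $d\times d$ matrices with $\sum_iY_i=I$ and $\norm{Y_i}\le\ell$. Let $B$ contain each index independently with probability $\mu>0$, or be a uniformly random set of size $\mu n$. Then for $h>0$,
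\[
\Pr\Big[\lambda_{\max}\Big(\sum_{i\in B}Y_i\Big)\ge(1+h)\mu\Big]\le d\Big(\frac{e^h}{(1+h)^{1+h}}\Big)^{\mu/\ell}\le d\exp\Big(-\frac{\mu h^2}{\ell(2+2h/3)}\Big).
\]
Take $Y_i=u_iu_i^\top$ for the rescaled data. These matrices do not depend on $B$, and Lemma~\ref{lem:bal} allows $\ell=4/K$. We have $\mu\le\alpha$, and the case $\mu=0$ is trivial. With $h=\gamma/\mu$ we get $(1+h)\mu\le\frac12-\gamma$. Since $2\mu+2\gamma/3\le1$, the failure probability is at most $d\exp(-\gamma^2K/4)$.

(iii) Scan the covariates while maintaining a linearly independent set. Add $x_i$ if it lies outside the span of the set. When the set reaches size $d$, store it and start a new one. Given the past, each point is added with probability at least $\rho$. By the Chernoff bound, the event $\mathcal E$ that $X$ contains $K$ disjoint bases fails with probability at most $e^{-n\rho/8}\le e^{-Kd/4}\le\delta/2$.

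The covariates are exchangeable, $\mathcal E$ is invariant under permutations of the points, and \bal{} commutes with such permutations. So the probability that $\mathcal E$ holds and $B$ is not dominated depends only on $|B|$. We may therefore take $B$ uniformly random of that size, condition on $X$, and apply (ii). This bounds the probability by $\delta/2$.
\end{proof}

\begin{lemma}\label{lem:bal}
Let $I_1,\dots,I_K\subseteq[n]$ index disjoint bases, and let $\Lambda=\sum_{j=1}^K\log_2\big(\det(XX^\top)/\det(X_{I_j}X_{I_j}^\top)\big)$. Then \bal$(K)$ stops after at most $\Lambda+1$ rounds, and every leverage of the rescaled data is at most $4/K$.
\end{lemma}
If $X$ has integer entries bounded by $2^m$, Hadamard's inequality gives $\Lambda\le n(2m+\log_2n)$.
\begin{proof}
Zero covariates have leverage zero, so assume there are none. The map $T$ is monotone and homogeneous of degree one. After rescaling by $\omega$, the leverage of point $i$ is $\frac4K\,\omega_i/T(\omega)_i$. If the procedure stops at round $N$, then $\omega^N\ge\omega^0$, and its output satisfies
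\[
T(\omega)\ge\max_{1\le j\le N}\omega^j\ge\max_{0\le j<N}\omega^j=\omega .
\]
This proves the bound on the leverages.

For termination, consider $f(t)=\ln\det(\sum_ie^{t_i}x_ix_i^\top)-\frac2K\sum_it_i$ on the orthant $t\le0$. For each $j$, the determinant is at least $\exp(\sum_{i\in I_j}t_i)\det(X_{I_j}X_{I_j}^\top)$. Averaging the logarithms over $j$ gives
\[
f(t)\ge f(0)+\frac{\norm t_1-\Lambda\ln2}K .
\]
So $f$ has a minimizer $t^*$, and $\norm{t^*}_1\le\Lambda\ln2$. Put $\omega_i^*=e^{t_i^*}\in[2^{-\Lambda},1]$. Decreasing a coordinate is always feasible, so $\partial_if(t^*)\le0$. This says that all leverages under $\omega^*$ are at most $2/K$, that is, $T(\omega^*)\ge2\omega^*$. By induction $\omega^j\ge2^j\omega^*$, and so $\omega^j\ge\mathbf 1$ once $j\ge\Lambda$.
\end{proof}

\section{Lower Bounds}
\begin{claim}\label{cl:lower}
\leavevmode
\begin{enumerate}
\item No estimator guarantees recovery at $\alpha=\frac12$, or under the condition $X_BX_B^\top\preceq\frac12XX^\top$.
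\item Under the hypotheses of Theorem~\ref{thm:dense}, no estimator guarantees $\norm{\hat w-w^*}_X^2<\nu^2/(2\gamma)$.
\item Let $\gamma\le\frac18$, $\alpha=\frac12-2\gamma$ and $\delta\le\frac12$. Let $X$ consist of $K$ copies of the standard basis, and let $B$ contain each index independently with probability $\alpha$. If an estimator achieves $\norm{\hat w-w^*}_\infty<1$ with probability at least $1-\delta$ for all $w^*$ and all adversaries, then $K\ge\ln(d/(8\delta))/(64\gamma^2)$.
\item For every $\gamma<\frac12$ there is a noiseless $\gamma$-dominated instance on which $L_1$ regression does not return $w^*$.
\end{enumerate}
\end{claim}
\begin{proof}
1. Label one half of the points by a model $w$ and the other half by $w'\ne w$. The data are the same whichever half is $B$. If the two halves have the same covariates, each satisfies the stated matrix condition.

2. Take $d=1$, $m=\nu/\sqrt{2\gamma}$, $X=(\sqrt\beta,\sqrt\beta,\sqrt{2\gamma})$ and $y=(m\sqrt\beta,-m\sqrt\beta,0)$. Then $\norm\cdot_X=|\cdot|$. The data arise from $w^*=m$, $B=\{2\}$, $e=(0,0,-\nu)$, and also from $w^*=-m$, $B=\{1\}$, $e=(0,0,\nu)$. Every estimate is at distance at least $m$ from one of the two models.

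3. Let $w^*$ be uniform on $\{\pm1\}^d$, and let the adversary negate the responses in $B$. This gives $d$ independent binary testing problems. In each of them the Kullback--Leibler divergence between the hypotheses is $4\gamma K\ln\frac{1+4\gamma}{1-4\gamma}\le64\gamma^2K$. By the Bretagnolle--Huber inequality, each has Bayes error at least $\frac14e^{-64\gamma^2K}$. The posterior is a product measure, so all signs are recovered with probability at most $\exp(-\frac d4e^{-64\gamma^2K})$. For this to be at least $1-\delta\ge e^{-2\delta}$, the stated bound on $K$ must hold.

4. Take $d=1$, $w^*=1$, one clean point $(1,1)$ and $k$ corrupted points $(2/k,0)$. The corrupted share of the Gram matrix is $4/(k+4)$, which tends to zero as $k$ grows. The $L_1$ loss is $|w-1|+2|w|$, and its only minimizer is $0$.
\end{proof}

\end{document}
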